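# A short proof of Haussler's uniform convergence theorem for bounded function classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the main theorem of Haussler's decision theoretic generalization of the PAC model. The theorem concerns a class of functions with values in $[0,M]$, subject to a measurability condition, and an independent, identically distributed sample. It bounds the probability that some empirical mean is far from the true mean in the relative distance $d_\nu$, in terms of a truncated expectation of random $L^1$ covering numbers. Our proof estimates one product of linear factors in two ways, and joins the estimates by the inequality $u+1/u\ge 2$. It invokes no concentration inequality and treats all sample sizes at once. It gives both parts of the theorem, including the truncation, with exponents larger by factors of 4 and 2 respectively.

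## 1 Introduction

Haussler [Hau92], building on work of Vapnik and Chervonenkis [VC71] and Pollard [Pol84, Pol86], extended the PAC model of learning to general bounded loss functions. His sample size bounds for classes of finite pseudo dimension and for neural networks rest on one uniform convergence theorem, Theorem 3 of that paper. Its proof introduces a second sample and swaps points between the two samples at random. The idea is simple, but carrying it out takes three technical steps:

1. The true mean is replaced by the mean on the second sample. This uses Chebyshev's inequality and the triangle inequality for $d_\nu$, and small samples have to be treated separately.

2. The effect of the swaps is bounded by Hoeffding's inequality. A variance estimate and an optimization are then needed to remove the dependence on the sample.

3. The class is replaced by a finite cover. This uses an auxiliary pseudo metric, which must then be compared with the $L^1$ metric.

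Our aim is to prove the theorem with the second sample and the swaps, but without this machinery.

### 1.1 Summary of the results

For a permissible class of $[0,M]$-valued functions and an i.i.d. sample, we prove a single inequality in which the radius $\epsilon$ of the cover is a parameter (Theorem 2). The two parts of Haussler's theorem follow, with better constants, by taking $\epsilon=\alpha\nu/8$ and $\epsilon=0$. A few more lines give the version in which the covering numbers are computed on one sample instead of two (Theorem 3).

### 1.2 Methods used and related work

The proof is built on the product
$$\prod_{i=1}^m\bigl(1+\beta f(z_i)\bigr)\bigl(1-\beta f(z_{m+i})\bigr),\qquad \beta=\pm\alpha,$$
where $\alpha$ is the allowed deviation. Multiplying out shows that its average over swaps is at most 1. If the first sample gives a bad estimate of the mean of $f$, then for one sign of $\beta$ its reciprocal has an exponentially small average over the second sample. Its logarithm is Lipschitz in the values of $f$, so an $L^1$ cover applies directly.

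Earlier arguments for bounds of this type mostly follow one of two routes. The first begins with Chebyshev's inequality, as above. Textbook accounts are in [AB99, Chapter 19] and [GKKW02, Chapter 11]. Zhivotovskiy and Hanneke [ZH16], using the offset processes of [LRS15], work with linear expressions in place of ratios. We do this too, but their symmetrization in probability retains the Chebyshev step and a condition on the sample size. For finite set systems, Csikós and Mustafa [CM20] give a proof of sample size bounds that avoids symmetrization. It does not treat random covering numbers.

The second route replaces Chebyshev's inequality by Jensen's inequality, applied to a convex function of the deviation [Pan03, Cat04]. It gives the shortest earlier arguments we know. Portier [Por26] combines it with a sub-Gaussian bound for random signs to obtain relative deviation bounds in terms of shatter coefficients. Li, Han and Jun [LHJ26, Lemma 21] use a similar argument with a cover to obtain a uniform Bernstein inequality. This route leads to the worst-case size of the cover, its expected size, or its expected logarithm. Haussler's theorem instead has a truncation at 1 inside the expectation. Truncation is concave, so the Jensen step does not apply to it, and an example in section 2 shows that better constants cannot make up for its absence. Our argument keeps the truncation and also dispenses with the sub-Gaussian bound.

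Several of our ingredients come from earlier work. The double sample and its permutations go back to [VC71]. Exponential moment bounds under swaps, with different weights on the two samples, appear in [Cat04, SZ20, HD20]. Products of linear factors are the usual tool in the betting approach to concentration [WR20, JJKO23], and Wang and Mao [WM24, Appendix E] apply a closely related product to loss differences on a double sample. Lemma 1 is a moment calculation of Chernoff's type. Our use of $u+1/u\ge2$ is akin to the Cauchy–Schwarz argument in Le Cam's inequality for testing (see [Tsy09, Chapter 2]). What we have not seen elsewhere is the use of a product together with its reciprocal to carry out the symmetrization.

### 1.3 Plan of the paper

Section 2 states the main theorem and section 3 proves it. Section 4 gives the single sample version, and section 5 concludes. Measurability is dealt with in the appendix.

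### 1.4 Notation

Throughout, $F$ is a nonempty set of functions on a set $Z$, and $P$ is a probability measure on $Z$. The points of a random sample are drawn independently from $P$. For $\vec z=(z_1,\dots,z_n)\in Z^n$ we write
$$\mathbf E(f)=\int f\,dP,\qquad \hat{\mathbf E}_{\vec z}(f)=\frac1n\sum_{i=1}^n f(z_i),\qquad F_{|\vec z}=\{(f(z_1),\dots,f(z_n)):f\in F\}.$$
For $\nu>0$ and $r,s\ge0$, let
$$d_\nu(r,s)=\frac{|r-s|}{\nu+r+s}.$$
For $\epsilon\ge0$, an *$\epsilon$-cover* of $T\subseteq\mathbb R^n$ is a set $C\subseteq\mathbb R^n$ such that each $\vec x\in T$ has some $\vec y\in C$ with $\frac1n\sum_i|x_i-y_i|\le\epsilon$. The *covering number* $\mathcal N(\epsilon,T)$ is the least size of an $\epsilon$-cover, and is $\infty$ if there is no finite one. In particular, $\mathcal N(0,T)=|T|$ for finite $T$.

The word *permissible* refers to the measurability condition of [Hau92], which is recalled in the appendix.

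## 2 Uniform convergence of empirical means

The quantity to be bounded is
$$p(\alpha,\nu,m)=\Pr\bigl\{\vec z\in Z^m:\ d_\nu(\hat{\mathbf E}_{\vec z}(f),\mathbf E(f))>\alpha\ \text{ for some } f\in F\bigr\}.$$

**Theorem 1** ([Hau92], Theorem 3). *Let $F$ be a permissible class of functions from $Z$ into $[0,M]$, where $M>0$. Let $\nu>0$, $0<\alpha<1$ and $m\ge1$. Then, for $\vec z$ a random sample of length $2m$,*
$$p(\alpha,\nu,m)\le 2\,\mathbf E\min\Bigl(2\,\mathcal N(\alpha\nu/8,F_{|\vec z})\,e^{-\alpha^2\nu m/8M},\,1\Bigr).$$
*If $F_{|\vec z}$ is finite for every $\vec z\in Z^{2m}$, then also*
$$p(\alpha,\nu,m)\le 2\,\mathbf E\min\Bigl(2\,|F_{|\vec z}|\,e^{-\alpha^2\nu m/2M},\,1\Bigr).$$

We will prove the following stronger statement.

**Theorem 2.** *Let $F,M,\nu,\alpha$ and $m$ be as in Theorem 1, and let $0\le\epsilon\le\alpha\nu/4$. Then, for $\vec z$ a random sample of length $2m$,*
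$$p(\alpha,\nu,m)\le 2\,\mathbf E\min\Bigl(\mathcal N(\epsilon,F_{|\vec z})\,e^{-\alpha(\alpha\nu-4\epsilon)m/M},\,1\Bigr).$$

Setting $\epsilon=\alpha\nu/8$ gives the first bound of Theorem 1, with $2M$ in place of $8M$. Setting $\epsilon=0$ gives the second, with $M$ in place of $2M$. In both cases the inner factor 2 disappears. For finite $F$ we recover the bound $2|F|e^{-\alpha^2\nu m/M}$, which is derived from Bernstein's inequality in [Hau92, Theorem 1].

To see why the truncation matters, let $Z=\{a,b\}$ with $P(b)=q>0$. Let $F$ consist of $K$ functions into $[0,1]$ that vanish at $a$ and take distinct values at $b$. Then $|F_{|\vec z}|$ is $K$ if $b$ occurs in $\vec z$, and is 1 otherwise. The second bound of Theorem 1 is at most $4mq+4e^{-\alpha^2\nu m/2}$ for every $K$. In contrast, both $\mathbf E|F_{|\vec z}|$ and $\mathbf E\ln|F_{|\vec z}|$ tend to infinity with $K$.

## 3 Proof of the main theorem

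We prove Theorem 2 by way of two lemmas. After dividing the functions, $\nu$ and $\epsilon$ by $M$, we may assume that $M=1$.

**Definition 1.** For $\beta=\pm\alpha$, $\vec x\in[0,1]^{2m}$ and $\vec z\in Z^{2m}$, let
$$w_\beta(\vec x)=\prod_{i=1}^m(1+\beta x_i)(1-\beta x_{m+i}),\qquad W(\vec z)=\sup\{w_\beta(\vec x):\ \beta=\pm\alpha,\ \vec x\in F_{|\vec z}\}.$$
Let $\delta=e^{-\alpha^2\nu m/(1-\alpha^2)}$. Call $\vec z\,'\in Z^m$ *bad* if $d_\nu(\hat{\mathbf E}_{\vec z'}(f),\mathbf E(f))>\alpha$ for some $f\in F$.

Note that $(1-\alpha)^m\le W\le(1+\alpha)^m$. We write $\vec z=\vec z\,'\vec z\,''$ for the division of $\vec z$ into its two halves. The first lemma says that $W$ tends to be large when the first half is bad.

**Lemma 1.** *If $\vec z\,'\in Z^m$ is a fixed bad sample and $\vec z\,''\in Z^m$ is a random sample, then $\mathbf E\bigl(1/W(\vec z\,'\vec z\,'')\bigr)\le\delta$.*

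*Proof.* Choose $f\in F$ such that $r=\hat{\mathbf E}_{\vec z'}(f)$ and $s=\mathbf E(f)$ satisfy $|r-s|>\alpha(\nu+r+s)$. Let $\beta=\pm\alpha$ have the sign of $r-s$. For $0\le t\le1$ we have
$$\frac1{1+\beta t}\le 1-\frac{\beta t}{1+\beta},\qquad \frac1{1-\beta t}\le 1+\frac{\beta t}{1-\beta},$$
since the left sides are convex in $t$ and equality holds at $t=0$ and $t=1$. By independence and $1+t\le e^t$,
$$\mathbf E\frac1W\le\prod_{i=1}^m\Bigl(1-\frac{\beta f(z_i)}{1+\beta}\Bigr)\Bigl(1+\frac{\beta s}{1-\beta}\Bigr)\le\exp\Bigl(-m\Bigl(\frac{\beta r}{1+\beta}-\frac{\beta s}{1-\beta}\Bigr)\Bigr).$$
Finally,
$$\frac{\beta r}{1+\beta}-\frac{\beta s}{1-\beta}=\frac{\alpha|r-s|-\alpha^2(r+s)}{1-\alpha^2}>\frac{\alpha^2\nu}{1-\alpha^2}.\qquad\Box$$

Now let $\sigma$ be the random permutation that swaps coordinates $i$ and $m+i$ with probability $1/2$, independently for $1\le i\le m$. Write $\mathbf E_\sigma$ for the average over $\sigma$. The second lemma bounds the average of $W$ over these swaps.

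**Lemma 2.** *For every $\vec z\in Z^{2m}$,*
$$\mathbf E_\sigma W(\sigma\vec z)\le 2\,\mathcal N(\epsilon,F_{|\vec z})\,e^{2\alpha\epsilon m/(1-\alpha)}.$$

*Proof.* For $a,b\in[0,1]$,
$$\tfrac12(1+\beta a)(1-\beta b)+\tfrac12(1+\beta b)(1-\beta a)=1-\beta^2ab\le1.$$
The swaps are independent, so $\mathbf E_\sigma w_\beta(\sigma\vec y)\le1$ for each $\vec y\in[0,1]^{2m}$.

We may assume that the covering number is finite. Let $C$ be a smallest $\epsilon$-cover of $F_{|\vec z}$. By clipping coordinates, we may take $C\subseteq[0,1]^{2m}$. On $[0,1]$ the functions $\ln(1\pm\alpha t)$ have derivatives of absolute value at most $\alpha/(1-\alpha)$. Replacing $\vec x\in F_{|\vec z}$ by a nearest point of $C$ therefore changes $\ln w_\beta(\sigma\vec x)$ by at most $2m\epsilon\cdot\alpha/(1-\alpha)$. Thus, for every $\sigma$,
$$W(\sigma\vec z)\le e^{2\alpha\epsilon m/(1-\alpha)}\sum_{\beta=\pm\alpha}\ \sum_{\vec y\in C}w_\beta(\sigma\vec y).$$
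Averaging over $\sigma$ gives the result. $\Box$

*Proof of Theorem 2.* Let $\vec z\in Z^{2m}$ be random, let $I$ be the indicator that its first half is bad, and let $p=p(\alpha,\nu,m)=\mathbf E(I)$. Since $u+1/u\ge2$ for $u>0$, we always have
$$2I\le\min(\delta W,2)+\frac{I}{\delta W}.$$
By Lemma 1 the last term has expectation at most $p$. Taking expectations and subtracting $p$, we get
$$p\le\mathbf E\min(\delta W(\vec z),2).\tag{1}$$
For each $\sigma$, the sample $\sigma\vec z$ has the same distribution as $\vec z$. So by (1) and Lemma 2,
$$p\le\mathbf E\,\mathbf E_\sigma\min(\delta W(\sigma\vec z),2)\le\mathbf E\min(\delta\,\mathbf E_\sigma W(\sigma\vec z),2)\le2\,\mathbf E\min\bigl(\mathcal N(\epsilon,F_{|\vec z})\,\delta e^{2\alpha\epsilon m/(1-\alpha)},1\bigr).$$
Because $\alpha\nu-2(1+\alpha)\epsilon\ge\alpha\nu-4\epsilon\ge0$,
$$\delta e^{2\alpha\epsilon m/(1-\alpha)}=\exp\Bigl(-\frac{\alpha(\alpha\nu-2(1+\alpha)\epsilon)\,m}{1-\alpha^2}\Bigr)\le e^{-\alpha(\alpha\nu-4\epsilon)m}.\tag{2}$$
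This proves Theorem 2, and with it Theorem 1. $\Box$

## 4 Covering numbers on a single sample

Theorem 2 of [Hau92], credited there to [Pol86], is the companion bound
$$p(\alpha,\nu,m)\le4\,\mathbf E\bigl(\mathcal N(\alpha\nu/8,F_{|\vec z})\bigr)\,e^{-\alpha^2\nu m/16M},$$
in which $\vec z$ has length $m$ instead of $2m$. It also follows from (1). The case $\epsilon=\alpha\nu/8$ of the next result gives it with $4M$ in place of $16M$.

**Theorem 3.** *Under the assumptions of Theorem 2, for $\vec z$ a random sample of length $m$,*
$$p(\alpha,\nu,m)\le2\sqrt2\;\mathbf E\bigl(\mathcal N(\epsilon,F_{|\vec z})\bigr)\,e^{-\alpha(\alpha\nu-4\epsilon)m/2M}.$$

*Proof.* Again let $M=1$. Put $\tau_i=-1$ if $\sigma$ swaps $i$ and $m+i$, and $\tau_i=1$ otherwise. For $\vec u\in Z^m$ let
$$V_\sigma(\vec u)=\sup\Bigl\{\prod_{i=1}^m(1+\beta\tau_ix_i):\ \beta=\pm\alpha,\ \vec x\in F_{|\vec u}\Bigr\}.$$
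For any fixed $\vec x\in[0,1]^m$, the product has average exactly 1 over $\sigma$. The covering argument of Lemma 2, now with $m$ coordinates, therefore gives
$$\mathbf E_\sigma V_\sigma(\vec u)\le2\,\mathcal N(\epsilon,F_{|\vec u})\,e^{\alpha\epsilon m/(1-\alpha)}.$$
For $\vec x\in[0,1]^{2m}$ we have $w_\beta(\sigma\vec x)=\prod_i(1+\beta\tau_ix_i)\prod_i(1-\beta\tau_ix_{m+i})$. Hence
$$\sqrt{W(\sigma(\vec z\,'\vec z\,''))}\le\sqrt{V_\sigma(\vec z\,')V_\sigma(\vec z\,'')}\le\tfrac12\bigl(V_\sigma(\vec z\,')+V_\sigma(\vec z\,'')\bigr).$$
Now use (1), the inequality $\min(u,2)\le\sqrt{2u}$, and the invariance of the distribution under swaps. Since the two halves have the same distribution,
$$p\le\sqrt{2\delta}\;\mathbf E\,\mathbf E_\sigma V_\sigma(\vec z\,')\le2\sqrt2\;\mathbf E\bigl(\mathcal N(\epsilon,F_{|\vec z'})\bigr)\bigl(\delta e^{2\alpha\epsilon m/(1-\alpha)}\bigr)^{1/2}.$$
The result follows from (2). $\Box$

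## 5 Conclusion

We have derived Haussler's theorem, under its original hypotheses, from two estimates on one product. The form of $d_\nu$ enters only in the last line of Lemma 1, and the fact that it is a metric is never used. The coefficient in the product is the allowed deviation $\alpha$ itself, so there is no parameter to optimize. Theorem 2 can replace Theorem 1 in the applications of [Hau92] to pseudo dimension and neural networks. We do not claim that its constants are the best possible.

## 6 Appendix: Measurability

Let $\mathcal A$ be the $\sigma$-algebra on which $P$ is defined. The class $F$ is *permissible* if $F=\{f(\cdot,t):t\in T\}$, where $T$ is a Borel subset of a compact metric space and $f$ is measurable with respect to $\mathcal A\otimes\mathcal B(T)$. Here $\mathcal B(T)$ denotes the Borel sets of $T$.

As in [Hau92], we rely on the measurable projection theorem (see [Pol84, Appendix C]). It states that if $(\Omega,\mathcal E,Q)$ is a probability space and $T$ is as above, then the projection onto $\Omega$ of any set in $\mathcal E\otimes\mathcal B(T)$ is measurable for the completion of $Q$.

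The map $t\mapsto\mathbf E(f(\cdot,t))$ is measurable by Fubini's theorem, so the set of bad samples is such a projection. So are the sets $\{W>c\}$ and $\{V_\sigma>c\}$ for real $c$, and the sets $\{\vec z\,'':W(\vec z\,'\vec z\,'')>c\}$ for fixed $\vec z\,'$. Thus $I$, $W$, $1/W$ and $V_\sigma$ are bounded functions that are measurable for the completed product measures. This justifies the use of Fubini's theorem in deriving (1).

Covering numbers enter only as pointwise upper bounds on the measurable functions $\mathbf E_\sigma W(\sigma\vec z)$ and $\mathbf E_\sigma V_\sigma(\vec u)$. If they are not measurable, our bounds hold with inner expectations, and hence also with outer expectations. Neither the function $f$ in Lemma 1 nor the cover in Lemma 2 has to be chosen measurably.
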